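# Label Efficient Prediction of Slowly Changing Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*— A forecaster who chooses among $N$ actions for $n$ rounds, and may see only $m$ outcomes, has worst-case regret of order $n\sqrt{(\ln N)/m}$. We determine how far this rate can be improved when the losses change rarely or slowly. For a known horizon, an oblivious adversary and $m\ge\max\{3,\ln N\}$, we find the minimax expected regret, up to universal constants, for every unordered list of bounds on the increments of the loss sequence. One forecaster attains all these rates without knowing the list. For two actions and $n\ge m^{3/2}$, the rate for sequences with at most $S$ changes is $(n/m)\min\{S^{1/3},\sqrt m\}$. It rises to $(n/m)\min\{\sqrt S,\sqrt m\}$ if the adversary sees the past queries.**

***Index Terms*— label efficient prediction, individual sequences, path length, gradual variation, minimax lower bounds**

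## I. Introduction

Label efficient prediction, introduced by Helmbold and Panizza [1], is the version of prediction with expert advice in which only a few outcomes may be inspected. Cesa-Bianchi, Lugosi, and Stoltz [2] showed that its minimax regret, with $N$ actions, $n$ rounds and $m$ queries, is of order $n\sqrt{(\ln N)/m}$. Their lower bound draws a fresh outcome in every round. It is natural to ask how much of this activity is needed, since one often samples a sequence sparsely because it is expected to change slowly.

When every outcome is seen, the regret is governed by the square root of the sum of the squared increments of the losses (Chiang *et al.* [3], Rakhlin and Sridharan [4]). Applied with a query budget to sequences that change at most $S$ times, the same method gives $(n/m)\sqrt{S\ln N}$, as we recall in Section V. This suggests that $m$ changes already produce the worst case.

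We show that an oblivious adversary needs many more. For two actions and $n\ge m^{3/2}$, the minimax expected regret is of order $(n/m)S^{1/3}$ until $S$ reaches $m^{3/2}$. This is one case of a general formula, valid for $n\ge m\ge\max\{3,\ln N\}$, that gives the minimax expected regret in terms of the sizes of the increments. The formula also yields tight rates under constraints on path length, squared increments and speed. A single forecaster, tuned only with $n,m,N$, attains them all. Finally, the square-root rate turns out to be the correct one if the adversary sees the past queries, so the two adversary models of [2] are polynomially separated on these sequences.

The closest earlier results are the small-loss bounds of [2] and the bounds of Mitra and Gopalan [5] in terms of quadratic variation around the mean. That variation can be of order $n$ after a single change. Our forecaster draws two actions and compares them, an idea due to Bhaskara *et al.* [6]. Di Gregorio *et al.* [7] showed that such a comparison cancels the variance term of exponential weights. Russo *et al.* [8] studied queries that reveal the best action, also under label efficient feedback, and their lower bounds likewise weigh the profit from looking ahead against a hidden bias. In [6]–[8] an oracle gives advance information on the current loss. Here there is no oracle: the comparison uses an old label, and the forecaster must learn how long to trust it. For bandits, Bubeck *et al.* [9] obtained path-length bounds by favoring the most recently played action, and also found a gap between oblivious and adaptive adversaries.

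## II. The label efficient model and the increments of a sequence

We identify the outcome of round $t$ with its loss vector $\ell_t\in[0,1]^N$, where $N\ge2$. In each round $t=1,\dots,n$ the forecaster picks an action $I_t$, possibly at random, and then decides whether to query $\ell_t$. It receives no other feedback and may never issue more than $m$ queries. Its regret is
$$R_n=\sum_{t=1}^n\ell_t(I_t)-\min_i\sum_{t=1}^n\ell_t(i).$$
Until Section V the adversary is oblivious, that is, the sequence is fixed in advance. For a class $\mathcal C$ of sequences, $V(\mathcal C)$ is the infimum over forecasters of $\sup_{\mathcal C}\mathbb E R_n$. Throughout,
$$K=\ln N,\qquad \tau=n/m,\qquad n\ge m\ge\max\{3,K\}.$$
Thus $n\sqrt{K/m}=\tau\sqrt{mK}$. The symbol $\asymp$ means equality up to universal constant factors, which we do not try to optimize.

Let $\|\cdot\|$ be the supremum norm and put $\ell_0=0$. The *increments* of a sequence are the numbers $\|\ell_t-\ell_{t-1}\|$, $t=1,\dots,n$. A *change* is a nonzero increment. For $d\in[0,1]^n$, let $\mathcal C(d)$ consist of the sequences whose increments, suitably reordered, are at most $d_1,\dots,d_n$.

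For $\theta>0$ and $x\in[0,1]$ define
$$h_\theta=\min\{\tau,1/\theta\},\qquad 
\psi_\theta(x)=\begin{cases}x^2/(\tau\theta)&\text{if }x\le\theta,\\ h_\theta^2\,x/\tau&\text{if }x>\theta.\end{cases}$$
In the second case $h_\theta\ge1$. It follows that $\psi_\theta(x)$ is nondecreasing in $x$, nonincreasing in $\theta$, and at most $\tau x$. Set
$$\rho(d)=\min\left\{n\sqrt{\frac Km},\ \inf_{\theta>0}\Big(\theta\tau^2K+\sum_{t=1}^n\psi_\theta(d_t)\Big)\right\}.$$

*Theorem 1:* For every $d\in[0,1]^n$, $V(\mathcal C(d))\asymp\rho(d)$. The upper bound is attained by a forecaster that does not depend on $d$.

The two halves are Theorems 3 and 7 below. Since the forecaster is the same for all $d$, the minimax regret of any union of classes $\mathcal C(d)$ is of the order of the supremum of $\rho(d)$. Appendix I evaluates this supremum in three cases.

*Corollary 2:* The minimax expected regret against an oblivious adversary has the following orders.

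(a) For sequences with at most $S$ changes, $S\in\{1,\dots,n\}$, and also for sequences whose increments sum to at most $S$:
$$\min\Big\{\tau S,\ \ \tau S^{1/3}K^{2/3}+\sqrt{\tau SK},\ \ n\sqrt{K/m}\Big\}.$$

(b) For sequences whose increments are all at most $\delta\in(0,1]$:
$$\min\Big\{\delta\tau^2K+\delta n\sqrt{K/m},\ \ n\sqrt{K/m}\Big\}.$$

(c) For sequences whose squared increments sum to at most $D\in(0,n]$:
$$\min\Big\{\tau^{3/2}\sqrt{DK},\ \ \tau^{5/4}D^{1/4}K^{3/4}+\sqrt{\tau DK},\ \ n\sqrt{K/m}\Big\}.$$

By (a), the number of changes needed to force the rate of [2] is of order $\min\{n,m^{3/2}/\sqrt K\}$. For $m=n$, part (c) reduces to the rate $\sqrt{DK}$ of [3].

## III. A forecaster for slowly changing sequences

A randomly timed label has two uses. It estimates the losses that were not seen, and it predicts the next few losses. The forecaster of Figure 1 uses the profit from the prediction to pay for the variance of the estimate. Its parameter $\theta$ is a guess at the speed of the sequence, and it grows when a test sample shows the guess to be too low. This way of tuning follows AdaHedge [10].

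Divide the rounds into $\lfloor m/3\rfloor$ consecutive blocks whose lengths differ by at most one. All lengths lie in $[2\tau,6\tau]$. At most three queries are made in each block, so the budget is respected.

---

**Initialization:** $\theta_1=0$.

For each block $b=1,2,\dots$, let $T$ be its length and $g$ the loss vector of the round just before it. Put
$$\theta=\theta_b,\qquad A=6\theta\tau,\qquad \sigma=24\theta,\qquad \eta_b=2^{-16}/(\theta\tau^2).$$

(1) *Screening.* Let $i_0$ minimize $g$. Set $\pi(i)=i$ if $g(i)\le g(i_0)+2A$, and $\pi(i)=i_0$ otherwise. For $t$ in the block, let $z_t(i)$ be the projection of $\ell_t(\pi(i))-g(i_0)$ onto $[-A,3A]$.

(2) *Queries.* Draw rounds $U,U'$ independently and uniformly from the block. Query $U$, $U'$ and the last round as they occur.

(3) *Prediction.* Let $q_i\propto\exp\big(-\eta_b\sum_{c<b}\tilde z_c(i)\big)$. In round $t$ draw $i,j$ independently from $q$. If $t>U$, replace $i$ by $j$ with probability $\alpha_{t-U}\big(z_U(i)-z_U(j)\big)$, where
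$$\alpha_s(x)=\min\{1,(x/\sigma-s+1)_+\}.$$
Call the result $I'_t$ and play $I_t=\pi(I'_t)$.

(4) *Update.* For $u,t$ in the block, write $\Delta=\|\ell_t-\ell_u\|$ and define
$$e_t=(\|\ell_t-g\|-A)_+,\qquad 
r(u,t)=\begin{cases}\min\{\Delta,\Delta^2/\theta\}&\text{if }t-u=1,\\ (\Delta-\theta(t-u))_+&\text{if }2\le t-u\le\lceil h_\theta\rceil,\\ 0&\text{otherwise.}\end{cases}$$
Set
$$\tilde z_b=Tz_U,\qquad X_b=T\big(3e_{U'}+2r(U,U')\big),\qquad \theta_{b+1}=\theta_b+\frac{X_b}{\tau^2K}.$$

If $\theta=0$, then $z_t=0$. In that case take $q$ uniform and $\alpha_s=r=0$.

Fig. 1. A label efficient forecaster that trusts each label for a limited time.

---

*Theorem 3:* There is a universal constant $C$ such that, on every fixed sequence with increments $d_1,\dots,d_n$, the forecaster of Figure 1 satisfies $\mathbb ER_n\le C\rho(d)$.

The proof rests on three lemmas about a single block. We write $\mathbb E_b$ for expectation given the earlier blocks, and $h=h_\theta$. The first lemma allows us to work with $z_t$ in place of $\ell_t$.

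*Lemma 4:* For all $i,j$ and all $t$ in the block,
$$\ell_t(\pi(j))-\ell_t(i)\le z_t(j)-z_t(i)+3e_t.$$

PROOF. We have $\|\ell_t-g\|\le A+e_t$. Hence $\ell_t(\pi(j))-g(i_0)\in[-A-e_t,3A+e_t]$, and this quantity is within $e_t$ of $z_t(j)$. If $\pi(i)=i$, the same applies to $i$ and the claim follows. Otherwise $z_t(i)\le A+e_t$ and $\ell_t(i)-g(i_0)\ge A-e_t$, so that $z_t(i)\le\ell_t(i)-g(i_0)+2e_t$. ∎

The second lemma measures the profit from the comparisons. Let $a_s(x)=\alpha_s(x)-\alpha_s(-x)$.

*Lemma 5:* Suppose $\theta>0$. Fix $i,j$ and put $f(t)=z_t(i)-z_t(j)$. Then, with sums ranging over the block,
$$\sum_{u<t}\Big(a_{t-u}(f(u))\,f(t)+4r(u,t)\Big)\ge\frac1{48\sigma}\sum_uf(u)^2 .$$

PROOF. Define
$$\chi(v)=v\min\{1,v/\sigma\},\qquad G_1=\chi/4,\qquad G_s(v)=\frac{\sigma s}2\,\mathbb I_{[v\ge2\sigma s]}\quad(s\ge2).$$
Fix $u<t$ and write $s=t-u$, $x=f(u)$, $y=f(t)$, $r=r(u,t)$ and $v=\max\{|x|,|y|\}$. Note that $|x-y|\le2\Delta$ and $v\le\min\{1,4A\}\le\sigma h$. We first show that
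$$a_s(x)y+4r\ge G_s(v).\tag{1}$$

If $s>\lceil h\rceil$, all three terms vanish.

If $2\le s\le\lceil h\rceil$, then $|x-y|\le\sigma s/12+2r$. Since $a_s(x)\ne0$ implies $|x|\ge\sigma s/2$, we always have $a_s(x)y\ge-2r$. This proves (1) when $v<2\sigma s$. If $|x|\ge\sigma s$, then $a_s(x)y\ge11\sigma s/12-2r$. If $|x|<\sigma s$ and $|y|\ge2\sigma s$, then $2r\ge11\sigma s/12$. In both cases (1) follows.

If $s=1$, put $\gamma=|x-y|$, so that $\chi(\gamma)\le\chi(2\Delta)\le2r$. When $\gamma\le v/2$, the numbers $x,y$ have the same sign and absolute values at least $v/2$. Hence $a_1(x)y\ge\chi(v/2)\ge\chi(v)/4$. When $\gamma>v/2$, we have $\chi(v)/4\le\chi(\gamma)$. We also have $a_1(x)y\ge-\chi(\gamma)$, because opposite signs force $v\le\gamma$. This proves (1).

We now sum (1). Only $s=1$ and lags $s\le h/2$ contribute to the right-hand side. These lags are at most $T/2$, so every round of the block belongs to at least one pair with lag $s$. As $G_s(v)$ is at least the average of $G_s(|x|)$ and $G_s(|y|)$, the sum is at least
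$$\frac12\sum_u\sum_{s\ge1}G_s(|f(u)|).$$
It remains to check that $\sum_sG_s(v)\ge v^2/(24\sigma)$. For $v\le4\sigma$, already $G_1(v)\ge v^2/(16\sigma)$. For $v>4\sigma$, let $k=\lfloor v/(2\sigma)\rfloor\ge2$. Then $G_1(v)\ge\sigma/2$, $k\ge v/(3\sigma)$ and $k+1\ge v/(2\sigma)$. The sum is therefore at least $\sigma k(k+1)/4\ge v^2/(24\sigma)$. ∎

The third lemma bounds the test statistic. Let $\Psi_b(\theta)$ be the sum of $\psi_\theta(d_t)$ over block $b$.

*Lemma 6:* If $\theta_b>0$, then
$$\mathbb E_bX_b\le\min\{23\Psi_b(\theta_b),\,7/\theta_b\}.$$
Moreover, whatever the value of $\theta_b$, for every $\vartheta>0$ we have
$$X_b\le30\min\{\tau,\ 6\vartheta\tau^2+\Psi_b(\vartheta)\}.$$

PROOF. With $\theta=\theta_b$,
$$\mathbb E_bX_b=3\sum_te_t+\frac2T\sum_{u<t}r(u,t).$$
Let $E$ be the sum of the increments in the block that exceed $\theta$, so that $h^2E\le\tau\Psi_b(\theta)$. If $A\ge1$, all $e_t$ vanish. Otherwise $h=\tau$, $T\le1/\theta$ and $e_t\le\min\{E,1\}$. In either case
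$$\sum_te_t\le\min\{6\Psi_b(\theta),1/\theta\}.$$

The terms $r(u,t)$ with lag one sum to at most $\tau\Psi_b(\theta)$. Those with lag $s\ge2$ sum to at most $sE$. Such lags occur only if $h>1$, and together they contribute at most $\lceil h\rceil^2E\le4\tau\Psi_b(\theta)$. Also, for each $u$,
$$\sum_tr(u,t)\le1/\theta+\lceil h\rceil-1\le2/\theta.$$
Since $T\ge2\tau$, the first claim follows.

For the second, $X_b\le30\tau\omega$, where $\omega\le1$ is the diameter of the set formed by $g$ and the loss vectors of the block. If $\vartheta\tau\ge1$, then $\tau\omega\le\vartheta\tau^2$. Otherwise $h_\vartheta=\tau$, and splitting the increments at $\vartheta$ gives $\tau\omega\le6\vartheta\tau^2+\Psi_b(\vartheta)$. ∎

PROOF OF THEOREM 3. Write $\operatorname{mix}_\eta(q,x)=-\eta^{-1}\ln\sum_iq_ie^{-\eta x(i)}$.

*First step: Cancelling the variance.* Consider a block with $\theta>0$, and let $f_{ij}(t)=z_t(i)-z_t(j)$. Given $U=u$, the expectation of $z_t(I'_t)$ is $q\cdot z_t$ for $t\le u$. By symmetry in $i$ and $j$, for $t>u$ it is
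$$q\cdot z_t-\frac12\sum_{i,j}q_iq_j\,a_{t-u}(f_{ij}(u))\,f_{ij}(t).$$
Since $\frac12\sum_{i,j}q_iq_jf_{ij}(u)^2=\operatorname{Var}_q(z_u)$, Lemma 5 gives
$$\mathbb E_b\sum_tz_t(I'_t)\le\mathbb E_b\Big[q\cdot\tilde z_b-\frac{\operatorname{Var}_q(z_U)}{1152\,\theta}+2Tr(U,U')\Big].$$

The coordinates of $\tilde z_b$ differ by at most $4AT\le144\theta\tau^2\le1/\eta_b$, and $\eta_bT^2\le1/(1152\theta)$. By Lemma 11(a) in Appendix II, the first two terms in the bracket sum to at most $\mu_b=\operatorname{mix}_{\eta_b}(q,\tilde z_b)$. Using Lemma 4 and $\mathbb E_b\tilde z_b=\sum_tz_t$, we get for each fixed $i$
$$\mathbb E_b\sum_t\big(\ell_t(I_t)-\ell_t(i)\big)\le\mathbb E_b\big[\mu_b-\tilde z_b(i)+X_b\big].$$
By Lemma 4 this also holds in the initial blocks with $\theta_b=0$, if we put $\mu_b=0$ there.

The rates $\eta_b$ are nonincreasing, so Lemma 11(b) gives
$$\sum_b(\mu_b-\tilde z_b(i))\le2^{16}\tau^2K\max_b\theta_b\le2^{16}\sum_bX_b.$$
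Taking $i$ to be a best action for the sequence, we obtain
$$\mathbb ER_n\le(2^{16}+1)\,\mathbb E\sum_bX_b.\tag{2}$$

*Second step: Comparing with a fixed threshold.* Fix $\vartheta>0$. By the update rule, the blocks with $\theta_b<\vartheta$ contribute at most $\vartheta\tau^2K+\max_bX_b$ to $\sum_bX_b$. For the other blocks we use the first part of Lemma 6 and the monotonicity of $\psi$. Bounding $\max_bX_b$ by the second part of Lemma 6, we obtain both
$$\mathbb E\sum_bX_b\le\vartheta\tau^2(K+180)+53\sum_{t=1}^n\psi_\vartheta(d_t)$$
and
$$\mathbb E\sum_bX_b\le\vartheta\tau^2K+30\tau+7m/\vartheta.$$
Take the infimum over $\vartheta$ in the first bound, and $\vartheta=\sqrt{m/K}/\tau$ in the second. As $K\ge\ln2$, the theorem follows from (2). ∎

## IV. A lower bound for slowly changing sequences

We now show that no forecaster does better by more than a constant factor, even if it knows $d$.

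*Theorem 7:* For every $d\in[0,1]^n$, $V(\mathcal C(d))\ge2^{-29}\rho(d)$.

An informal calculation explains the cube root. Suppose the losses vanish except during $S$ randomly placed pulses of width $w$. About $Sw/\tau$ pulses are queried, so a bias of order $\sqrt{\tau/(Sw)}$ in favor of one action goes unnoticed. This costs the forecaster $\sqrt{Sw\tau}$. However, a queried pulse can be exploited until it ends, which returns $Sw^2/\tau$ in total. The two amounts balance at $w=\tau S^{-1/3}$, where they equal $\tau S^{1/3}$.

Here is the precise construction. Take integers $w,J\ge1$ with $Jw\le n$, shapes $\varphi_1,\dots,\varphi_J\in(0,1]^w$, and biases $\beta_1,\dots,\beta_J\in(0,1/2]$. Form $Q=\lfloor n/w\rfloor$ disjoint slots of $w$ consecutive rounds, and assign the $J$ pulses to distinct slots uniformly at random. In the $s$-th round of the slot of pulse $j$, the loss vector is $\varphi_j(s)\xi_j$. All other losses are zero.

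The vectors $\xi_j\in\{0,1\}^N$ are independent of each other and of the placement, and have independent coordinates. Under $\mathbb P_i$, the coordinate $\xi_j(i)$ has mean $1/2-\beta_j$ and the others have mean $1/2$. Under $\mathbb P_0$, all have mean $1/2$. Hiding one action in this way and applying Fano's inequality is the approach of [2]. Put
$$M_j=\sum_{s=1}^w\varphi_j(s),\qquad W=\sum_{j=1}^J\beta_jM_j.$$

*Lemma 8:* Suppose that
$$96\,w\sum_j\beta_j^2\le\tau K,\tag{3}$$
and that either $w=1$ or $\beta_j\ge16w/\tau$ for all $j$. Then every forecaster has $\mathbb ER_n\ge W/8$ on some sequence produced by this construction.

PROOF. We bound the average over $i$ of the expected regret against action $i$ under $\mathbb P_i$. By conditioning on its randomization, we may take the forecaster to be deterministic.

Say that a pulse is *hit* when its slot is first queried. The *transcript* records, for each queried slot, whether it contains a pulse and, if so, the index $j$ and the vector $\xi_j$. The transcript determines the forecaster's behavior. Given the transcript so far, the pulses not yet hit are placed uniformly among the unqueried slots. Their vectors $\xi_j$ keep their prior law and are independent of the placement.

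If $Q\ge2m$, each query therefore hits pulse $j$ with conditional probability at most $2/Q$. Hence
$$\mathbb P_i[j\text{ is hit}]\le2m/Q\le4w/\tau,\tag{4}$$
and this bound is trivial if $Q<2m$.

Consider the joint law of the placement and the transcript. The relative entropy of a Bernoulli$(1/2-\beta)$ law with respect to a Bernoulli$(1/2)$ law is at most $4\beta^2$. By the chain rule, (4) and (3), the relative entropy of the joint law under $\mathbb P_i$ with respect to that under $\mathbb P_0$ is at most
$$\sum_j4\beta_j^2\,\mathbb P_i[j\text{ is hit}]\le K/6.$$
Let $t(j,s)$ be the $s$-th round of pulse $j$, and set
$$F_i=\frac1W\sum_{j,s}\beta_j\varphi_j(s)\,\mathbb I_{[I_{t(j,s)}=i]}.$$
These variables are functions of the placement and the transcript, and they sum to one. Lemma 12 gives
$$\frac1N\sum_i\mathbb E_iF_i\le\frac34.\tag{5}$$

Now condition on the placement and on the transcript before round $t=t(j,s)$. If pulse $j$ has not been hit, the forecaster's expected loss in this round is $\varphi_j(s)(1/2-\beta_j\mathbb I_{[I_t=i]})$. If it has been hit, which requires $w>1$, the loss is nonnegative and so falls short of this expression by at most $\varphi_j(s)/2$. The expected total loss of action $i$ is $\sum_jM_j(1/2-\beta_j)$. By (4), the expected regret against $i$ is at least
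$$W(1-\mathbb E_iF_i)-\mathbb I_{[w>1]}\,\frac{2w}\tau\sum_jM_j.$$
The subtracted term is at most $W/8$. Averaging over $i$ and using (5) completes the proof. ∎

A pulse has to rise and fall, so a single dominant increment needs separate treatment.

*Lemma 9:* For $x\in(0,1]$, every forecaster has $\mathbb ER_n\ge\tau x/8$ on some sequence with a single change, of size $x$.

PROOF. Choose a round $t_0$ and an action $i$ independently and uniformly. All losses vanish before $t_0$. From $t_0$ on, action $i$ has loss $0$ and the others have loss $x$.

Fix the forecaster's randomization. Cutting after each query that it makes on the zero sequence divides the rounds into at most $m+1$ intervals, of lengths $n_1,n_2,\dots$. From $t_0$ to the end of the interval containing $t_0$, the forecaster acts as on the zero sequence. On average over $i$, it loses at least $x/2$ in each of these rounds. Their expected number is
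$$\sum_k\frac{n_k(n_k+1)}{2n}\ge\frac n{2(m+1)}\ge\frac\tau4 .$$
Since action $i$ has no loss, the claim follows. ∎

PROOF OF THEOREM 7. Assume that $\rho=\rho(d)>0$ and $d_1\ge\dots\ge d_n$. Put $\theta=\rho/(2\tau^2K)$ and $h=h_\theta$. By the definition of $\rho$, we have $\sum_t\psi_\theta(d_t)\ge\rho/2$. Also, $\theta\tau^2K\le\tau\sqrt{mK}$ and $K\le m$ together imply
$$\tau^2K\le mh^2.\tag{6}$$

If $\psi_\theta(d_1)\ge\rho/4$, then $\tau d_1\ge\rho/4$ and Lemma 9 applies. Otherwise the numbers $x_j=d_{2j}$, $j\le n/2$, satisfy $\sum_j\psi_\theta(x_j)\ge\rho/8$.

We build pulses that use each $x_j$ at most once on the way up and once on the way down. Where two pulses are adjacent, the increment between them is at most the larger of their two boundary values. Since $d_{2j-1}\ge d_{2j}$, all resulting sequences lie in $\mathcal C(d)$. Either the $x_j\le\theta$ or the $x_j>\theta$ contribute at least $\rho/16=\theta\tau^2K/8$ to $\sum_j\psi_\theta(x_j)$.

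*Small increments.* In the first case,
$$D_0=\sum_{j:\,x_j\le\theta}x_j^2\ge\theta^2\tau^3K/8.$$
Take $w=1$. For each $x_j\in(0,\theta]$ use one pulse of height $x_j$ and bias
$$\beta_j=x_j\sqrt{\frac{\tau K}{96D_0}}\le\frac1{\sqrt{12}\,\tau}.$$
Condition (3) holds, and $W=\sqrt{\tau KD_0/96}\ge\theta\tau^2K/\sqrt{768}$. Lemma 8 gives the claim.

*Large increments.* In the second case $\theta<1$ and $h\ge1$. With $Y=\tau^3K/h^3\ge\ln2$, we have
$$\sum_{j:\,x_j>\theta}x_j\ge\theta hY/8.$$
Set
$$w=\lceil h/512\rceil,\qquad k=\lceil w/2\rceil,\qquad \beta=\frac h{16\tau},\qquad J_0=\max\{1,\lfloor Y\rfloor\}.$$
Then $w\le h$ and $Y/2\le J_0\le3Y/2$. By (6), $J_0w\le\max\{h,Yh\}\le n$. Moreover, $96wJ_0\beta^2\le\tau K$. If $w>1$, then $w\le h/256$, that is, $\beta\ge16w/\tau$. Thus Lemma 8 applies to any $J\le J_0$ pulses of width $w$ and bias $\beta$.

Go through the $x_j>\theta$ in nonincreasing order and collect them into groups. Close a group when it has $k$ members, or when the next member would raise its sum above $1$. In the latter case the sum already exceeds $1/2$. So every group except possibly the last has sum at least $\min\{k\theta,1/2\}\ge\theta h/1024$. Keep the first $J_0$ groups, or all of them if there are no more than $J_0$. In either case the sums of the kept groups total at least $\theta hY/2048$.

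For each kept group, let $\varphi(s)$ be the sum of its first $\min\{s,w+1-s\}$ members, or of all its members if it has fewer. If the group has sum $a$, the ordering gives $\varphi(s)\ge a\min\{s,w+1-s\}/k$. Hence $\sum_s\varphi(s)\ge aw/2$, and
$$W\ge\frac h{16\tau}\cdot\frac h{1024}\cdot\frac{\theta hY}{2048}=2^{-25}\theta\tau^2K=2^{-26}\rho .$$
Lemma 8 concludes the proof. ∎

When $d\in\{0,1\}^n$, all losses in these constructions are $0$ or $1$. The lower bound in Corollary 2(a) therefore holds for the binary loss function used in [2, Theorem 13].

## V. Non-oblivious adversaries

An adversary that sees the past queries can end a pulse as soon as it is hit. This removes the profit on which Section III relies.

*Theorem 10:* Let $S\in\{1,\dots,n\}$. Suppose that $\ell_t$ may depend on the earlier actions and queries, subject to at most $S$ changes in every play. Then the minimax value of $\mathbb ER_n$ is of order
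$$\min\big\{\tau S,\ \tau\sqrt{SK},\ n\sqrt{K/m}\big\}.$$
The lower bound holds even if the adversary sees only the past query times.

For example, take $N=2$, $S=m$ and $n\ge m^{4/3}$. The minimax regret per round is of order $m^{-2/3}$ against an oblivious adversary, and of order $m^{-1/2}$ here.

PROOF. With $S'=\min\{S,m\}$, the claimed rate equals $\tau\min\{S',\sqrt{S'K}\}$.

*Lower bound.* For $S=1$ use Lemma 9. Otherwise use the construction of Section IV with $\varphi_j\equiv1$ and
$$J=\min\{\lfloor S/2\rfloor,m\},\qquad w=\max\{1,\lfloor\tau/32\rfloor\},\qquad \beta_j=\beta=\min\Big\{\frac12,\sqrt{\frac K{96J}}\Big\}.$$
After a pulse is hit, set the losses in the rest of its slot to zero. There are at most $2J\le S$ changes, $Jw\le n$, and (3) holds. The transcript still determines the forecaster's behavior, so the proofs of (4) and (5) are unchanged.

Under $\mathbb P_i$, a round of a pulse not previously hit contributes $\beta\,\mathbb I_{[I_t\ne i]}$ to the conditional expected regret against $i$. Every other round contributes zero. The average expected regret is therefore at least
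$$W/4-\mathbb I_{[w>1]}(4w/\tau)W\ge W/8.$$
Since $W=\beta Jw$, $J\ge S'/3$ and $w\ge\tau/64$, this has the claimed order.

*Upper bound.* We apply the optimistic method of [3], [4]. Query every round that is a multiple of $\lceil3\tau\rceil$, which uses at most $m/3$ queries. Let $g_t$ be the last loss vector so obtained before round $t$, initially zero. The vector $v_t=\ell_t-g_t$ is nonzero in at most $4\tau S'$ rounds. If $S'\le K$, play a minimizer of $g_t$. The regret is then at most $2\sum_t\|v_t\|\le8\tau S'$.

If $S'>K$, also query round $t$ when $Z_t=1$, where the $Z_t$ are independent Bernoulli variables with mean $\varepsilon=1/(3\tau)$. Ignore the budget for the moment. Let $\tilde\ell_t=g_t+Z_tv_t/\varepsilon$ and $\eta=\varepsilon\sqrt{K/S'}$, and draw $I_t$ from
$$p_t\propto\exp\Big(-\eta\Big(g_t+\sum_{s<t}\tilde\ell_s\Big)\Big).$$
Lemma 11(c) gives
$$\mathbb E\Big[\sum_t\ell_t(I_t)-\min_i\sum_t\tilde\ell_t(i)\Big]\le\frac K\eta+\frac{2\eta\tau S'}\varepsilon .$$
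As $\eta\le\varepsilon$, the conditional expectation of $\exp\big(\eta(\tilde\ell_t(i)-\ell_t(i))\big)$ is at most $\exp(\eta^2v_t(i)^2/\varepsilon)$. Since $\sum_tv_t(i)^2\le4\tau S'$ in every play, summing the resulting exponential moments over $i$ and applying Jensen's inequality gives
$$\mathbb E\max_i\sum_t\big(\tilde\ell_t(i)-\ell_t(i)\big)\le\frac K\eta+\frac{4\eta\tau S'}\varepsilon .$$
Adding the two bounds yields $\mathbb ER_n\le12\tau\sqrt{S'K}$.

Finally, Chebyshev's inequality gives $\mathbb P[\sum_tZ_t>2m/3]\le3/m$. Refusing all queries beyond the budget thus adds at most $2n\cdot3/m=6\tau$ to the expected regret. ∎

## Appendix I. Proof of Corollary 2

Each class in the corollary is a union of classes $\mathcal C(d)$, so it suffices to evaluate the supremum of $\rho$. By the monotonicity of $\psi_\theta$ in $\theta$, for every $\theta>0$,
$$\rho(d)\ge\min\Big\{n\sqrt{K/m},\ \theta\tau^2K,\ \sum_t\psi_\theta(d_t)\Big\}.\tag{7}$$

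(a) We have $\psi_\theta(x)\le x\psi_\theta(1)$ and
$$\psi_\theta(1)=\min\big\{\tau,\ \tau^{-1}\max\{\theta^{-1},\theta^{-2}\}\big\}.$$
For both classes, $\rho$ is therefore largest when $d$ consists of $S$ ones and $n-S$ zeros. The increasing function $\theta\tau^2K$ meets the decreasing function $(S/\tau)\max\{\theta^{-1},\theta^{-2}\}$ at the value $\max\{\sqrt{\tau SK},\tau S^{1/3}K^{2/3}\}$. The other branch of the minimum gives $\tau S$ as $\theta\to0$.

(b) Take $d_t=\delta$ for all $t$. For $\theta\ge\delta$, the expression to be minimized is $\theta\tau^2K+m\delta^2/\theta$. Its infimum over this range is of order $\delta\tau^2K+\delta\tau\sqrt{mK}$.

For $\theta<\delta$, the expression is $\theta\tau^2K+m\delta h_\theta^2$. If $h_\theta=\tau$, this is at least $\max\{\delta\tau^2K,\delta\tau\sqrt{mK}\}$. If $h_\theta=1/\theta$, it is at least $\theta\tau^2K+m/\theta\ge2\tau\sqrt{mK}$.

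(c) Put $\Gamma(\theta)=\max\{1,h_\theta^2\}/(\tau\theta)$, so that $\psi_\theta(x)\le x^2\Gamma(\theta)$. The solution $\theta^*$ of $\theta\tau^2K=D\Gamma(\theta)$ satisfies
$$\theta^*\tau^2K=\min\Big\{\tau^{3/2}\sqrt{DK},\ \max\big\{\tau^{5/4}D^{1/4}K^{3/4},\sqrt{\tau DK}\big\}\Big\}.$$
With $R=\min\{\theta^*\tau^2K,n\sqrt{K/m}\}$, we get $\rho\le2R$ throughout the class.

Conversely, let $\theta=R/(4\tau^2K)$ and $x=\min\{1,2\theta\}$. Then $D\ge16\theta^2\tau K\ge x^2$ and $\psi_\theta(x)\ge x^2\Gamma(\theta)/2$. Let $d$ have $k=\min\{n,\lfloor D/x^2\rfloor\}$ entries equal to $x$, the rest being zero. If $k=\lfloor D/x^2\rfloor$, then $k\psi_\theta(x)\ge D\Gamma(\theta)/4\ge R/4$. Otherwise $k=n$, and $D\le n$ forces $x=2\theta<1$. Inequality (6) holds for this $\theta$ as well, so $k\psi_\theta(x)=2\theta mh_\theta^2\ge R/2$. In both cases (7) gives $\rho(d)\ge R/4$. ∎

## Appendix II. Exponential weights and Fano's inequality

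The next two lemmas are standard. See [4], [10] for the first and [11] for the second.

*Lemma 11:* Let $x,x_1,\dots,x_B,g_1,\dots,g_B\in\mathbb R^N$.

(a) If the coordinates of $x$ differ by at most $1/\eta$, then $\operatorname{mix}_\eta(q,x)\ge q\cdot x-\eta\operatorname{Var}_q(x)$ for every distribution $q$.

(b) If $\eta_1\ge\dots\ge\eta_B>0$ and $q_b\propto\exp(-\eta_b\sum_{c<b}x_c)$, then
$$\sum_b\operatorname{mix}_{\eta_b}(q_b,x_b)\le\min_i\sum_bx_b(i)+K/\eta_B.$$

(c) If $p_b\propto\exp(-\eta(g_b+\sum_{c<b}x_c))$, then
$$\sum_bp_b\cdot x_b\le\min_i\sum_bx_b(i)+\frac K\eta+\frac\eta2\sum_b\|x_b-g_b\|^2.$$

PROOF. Part (a) follows from $e^y\le1+y+y^2$ for $|y|\le1$.

For (b), let $\Phi_b(\eta)=\operatorname{mix}_\eta(q_1,\sum_{c\le b}x_c)$, where $q_1$ is uniform. By Jensen's inequality, $\Phi_b$ is nonincreasing in $\eta$. The $b$-th term of the sum equals $\Phi_b(\eta_b)-\Phi_{b-1}(\eta_b)$. The sum is thus at most $\Phi_B(\eta_B)$, which is at most the stated bound.

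For (c), take $q_b$ as in (b) with constant $\eta$. Then
$$\operatorname{mix}_\eta(q_b,x_b)=\frac1\eta\ln\sum_ip_b(i)e^{\eta g_b(i)}+\operatorname{mix}_\eta(p_b,x_b-g_b).$$
By Jensen's inequality and Hoeffding's lemma, this is at least $p_b\cdot x_b-\frac\eta2\|x_b-g_b\|^2$. Now apply (b). ∎

*Lemma 12:* Let $P_0,\dots,P_N$ be distributions with $\mathrm{KL}(P_i,P_0)\le K/6$ for all $i$. Let $F_1,\dots,F_N$ be nonnegative random variables summing to one. Then $p=N^{-1}\sum_i\int F_i\,dP_i\le3/4$.

PROOF. Write $\mathrm{kl}$ for the relative entropy between Bernoulli laws. Data processing gives $\mathrm{kl}(\int F_i\,dP_i,\int F_i\,dP_0)\le K/6$, and joint convexity then gives $\mathrm{kl}(p,1/N)\le K/6$. On the other hand, $\mathrm{kl}(3/4,1/2)>0.13>(\ln2)/6$, while for $N\ge3$,
$$\mathrm{kl}(3/4,1/N)\ge3K/4-0.57>K/6.$$
The claim follows because $\mathrm{kl}(\cdot,1/N)$ increases on $[1/N,1]$. ∎
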